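\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\tr}{tr}

\title{Decentralized Bregman Proximal Gradient without Defect Terms:\\ An $O(T^{-1})$ Rate with Leading Constant Sublinear in the Dimension}
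\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider decentralized minimization of a relatively smooth nonconvex loss plus convex regularizers that differ across nodes. The $O(T^{-1})$ bound of Xu, Jin, Wang, and Zeng on the squared proximal residual is conditional: two defect sequences must be summable, and the trajectory must stay in a compact set. We give a method that attains this order for all finite convex regularizers, under assumptions on the data alone. For a fixed network and a fixed kernel constant, it reaches residual $\epsilon$ in dimension $d$ after $O((d\log d)^{6/7}\epsilon^{-2}+d\log(1/\epsilon))$ rounds, each carrying $O(d)$ numbers per link. Earlier bounds of order nearly $\epsilon^{-2}$ for such regularizers come from cutting planes and are at least linear in $d$. We also prove that linear dependence is unavoidable for deterministic methods that take one Euclidean proximal step per node and iteration, with stepsizes bounded away from zero. The saving in communication is paid for by local computation, which can be exponential in $d$. A stochastic version tolerates persistent noise.
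\end{abstract}

\section{Introduction}
In decentralized estimation, each agent holds part of the data and talks only to its neighbors. The loss is often nonconvex and smooth only relative to a Bregman kernel, and each agent may bring its own nonsmooth prior. When the priors differ, no agent can evaluate the proximal map of their sum. The network must then discover how the stationarity condition splits into local subgradients.

Xu, Jin, Wang, and Zeng \cite{source} treat this problem with a composite version of the smoothed decentralized Bregman proximal-gradient method (SDBPG) of Pu et al.\ \cite{pu}. Their main estimate \cite[Theorem 5.7]{source} is
\begin{equation}\label{eq:source}
\min_{1\le k\le T}\mathcal G_r(z^k)^2\le\frac{\Delta_r+C_r\sum_{t=1}^T(\eta_t^r+\zeta_t^r)}{T}.
\end{equation}
Here $\mathcal G_r$ is the distance to a Bregman proximal point, and the defects $\eta_t^r,\zeta_t^r$ record jumps and mismatches of the selected subgradients. The right side is $O(T^{-1})$ only if the defects are summable, which for nonsmooth penalties is deduced from an identification hypothesis. The theorem also presupposes a forward-invariant compact set and a Lyapunov sequence bounded below.

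Solving each proximal subproblem by cutting planes avoids these hypotheses, but spends about $d\log(1/\epsilon)$ network averages on each of $\epsilon^{-2}$ steps. We show that far fewer than $d$ averages per step suffice. Over $W$ consecutive steps, the shape of the relevant sublevel set changes by a factor of only $O(W^2)$. The agents can therefore learn an ellipsoid describing this shape with $O(d)$ averages and reuse it $W$ times. In the norm of that ellipsoid, a step needs $O(W^6)$ multiplier updates and $O(d\log d/W)$ updates of a common reference point. These costs balance at $W=(d\log d)^{1/7}$. The paper contains three results.
\begin{enumerate}[leftmargin=2em]
\item \emph{A rate without trajectory hypotheses.} A new method attains the order $O(T^{-1})$ of \eqref{eq:source} with no defect, identification, invariance, or Lyapunov condition. Its leading constant grows like $(d\log d)^{6/7}$. The Lipschitz constants of the regularizers affect only one additive logarithm (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}).
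\item \emph{Persistent noise.} The guarantee holds with high probability for stochastic gradients of constant variance, with linear speedup in the number of agents (Corollary~\ref{cor:stoch}).
\item \emph{A barrier for SDBPG-type iterations.} Methods built from the local steps of Euclidean SDBPG need $\Omega(d\epsilon^{-2})$ iterations, even with two agents (Theorem~\ref{thm:lower}). No sharper analysis of SDBPG can therefore give our bound.
\end{enumerate}

\section{Related Work}
\paragraph{Decentralized and constrained composite optimization.}
Proximal gradient tracking has order $\epsilon^{-2}$ when the regularizer is common to all agents \cite{xin}. With node-specific terms, consensus is a linear constraint coupled to a nonsmooth function. Zhang and Luo \cite{zhangluo} obtain order $\epsilon^{-2}$ for polyhedral constraints through a dual error bound. Without such structure, penalty methods reach an approximate KKT point in $\widetilde O(\epsilon^{-5/2})$ steps \cite{lin}. Dimension-free bounds for the distance to a proximal point are $\widetilde O(\epsilon^{-3})$ for nonconvex--concave formulations \cite{thek,pan} and $O(\epsilon^{-4})$ for subgradient methods \cite{dd}. The latter is optimal for weakly convex functions \cite{lipan}.

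\paragraph{Bregman geometry.}
We use relative smoothness in the nonconvex form of \cite{bolte}. Qiu et al.\ \cite{qiu} analyze distributed mirror descent for smooth objectives under a kernel condition that dispenses with a Lipschitz mirror map.

\paragraph{Dimension-dependent methods.}
These are the closest results. Davis et al.\ \cite{davis} use cutting planes to find Goldstein-stationary points of weakly convex functions with $\widetilde O(d\epsilon^{-2})$ oracle calls. Y.~Xu \cite{yxu} applies cutting planes to the multipliers of problems with few constraints. Distributed cutting-plane schemes for convex problems appear in \cite{burger,ghadiri}. We know of no earlier bound of order $\epsilon^{-2}$ that is sublinear in $d$ and covers arbitrary node-specific convex regularizers with vector messages.

\paragraph{Borrowed tools.}
Our calibration combines the inscribed-ellipsoid method \cite{tke}, shallow-cut rounding \cite{gls}, and bundle level sets \cite{lnn}. The multiplier update is that of consensus ADMM \cite{boyd}, and halfspaces derived from local proximal steps are the basis of projective splitting \cite{es}. Charging the motion of a Steiner point to a loss of mean width is due to Bubeck et al.\ \cite{bubeck}. The sharp mean-width bound in John position is Barthe's \cite{barthe}. The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{ny} in the dual variable. Lower bounds of order $\epsilon^{-2}$ for smooth functions in fixed dimension were recently proved in \cite{gd7,gdfixed}. The contribution here is to reuse one learned geometry over many nonconvex steps and to complete each step in $o(d)$ rounds.

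\begin{table}[htbp]
\centering\small
\caption{Rounds needed for residual $\epsilon$, with the network and kernel constant fixed.}
\begin{tabular}{lll}
\toprule
Method & Trajectory hypotheses & Rounds\\
\midrule
Composite SDBPG \cite{source} & Summable defects, invariance & $O(\epsilon^{-2})$\\
Cutting planes, cf.\ \cite{davis,yxu} & None & $O(d\epsilon^{-2}\log\epsilon^{-1})$\\
Theorem~\ref{thm:main} & None & $O((d\log d)^{6/7}\epsilon^{-2}+d\log\epsilon^{-1})$\\
\midrule
SDBPG type, Theorem~\ref{thm:lower} & None & $\Omega(d\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and the Calibrated Method}
\subsection{Consensus Model and Bregman Geometry}
There are $N$ agents on a fixed connected undirected graph. With $\avg=\frac1N\sum_{i=1}^N$, they seek a stationary point of
\[
\min_{x\in X}F(x):=f(x)+r(x),\qquad f=\avg f_i,\quad r=\avg r_i .
\]
Only agent $i$ knows $f_i$ and $r_i$. The set $X\subseteq\R^d$, the starting point $z^0\in X$, and the kernel $\phi$ are common. We write $D(x,z)=\phi(x)-\phi(z)-\ip{\nabla\phi(z)}{x-z}$, and $\B$ is the Euclidean unit ball.

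An \emph{exchange} is one pass up and down a spanning tree of depth $R$, with messages of $O(d)$ real numbers. It takes $2R$ neighbor rounds and gives all agents an average, a maximum, or one agent's report. All quantities below without an index $i$ are held identically by every agent.

Fix a tolerance $\delta>0$, and let $L$ and $\kappa$ be the constants of Section~\ref{sec:ass}. In the spirit of \cite{dgn}, we call $g_z$ an \emph{admissible gradient} at $z$ if
\[
|f(x)-f(z)-\ip{g_z}{x-z}|\le LD(x,z)+\delta/2\qquad(x\in X).
\]
The exact gradient is admissible. Set
\begin{equation}\label{eq:param}
\begin{gathered}
\nu=N\kappa^2,\qquad \hat d=d\ln(2\kappa d),\qquad W=\max\{1,(\hat d/\nu^2)^{1/7}\},\\
h=5\kappa W^2\delta,\qquad \beta=2\delta/W^2,\qquad J=\lceil(83\nu W^3)^2\rceil .
\end{gathered}
\end{equation}
For a convex function $\rho\le r$, define
\[
\ell_z^\rho(x)=\rho(x)-r(z)+\ip{g_z}{x-z},\qquad
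P_z^\rho=\{x\in X:\ LD(x,z)\le h,\ \ell_z^\rho(x)\le2h\}.
\]
The local and global proximal-gradient models at $z$ are
\[
\psi_i(x)=r_i(x)-r_i(z)+\ip{g_z}{x-z}+2LD(x,z),\qquad \Psi_z=\avg\psi_i .
\]

\subsection{Windows and Calibration}
A \emph{cut at $x$} is the affine minorant $r(x)+\ip{\avg\xi_i}{\cdot-x}$ of $r$, where $\xi_i\in\partial r_i(x)$. The model $\check r$ is the maximum of all cuts collected so far. The \emph{John ellipsoid} of a convex body is its inscribed ellipsoid of largest volume, written $p+A\B$ with $A$ symmetric positive definite. Fix a finite set $V$ with $\frac12\B\subseteq\operatorname{conv}V\subseteq\frac34\B$.

\begin{algorithm}[H]
\caption{Calibrated decentralized Bregman proximal gradient}\label{alg:main}
Start with $z=z^0$ and one cut at $z^0$. Obtain an admissible gradient at every new center $z$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item \emph{Open a window.} Set the anchor $\bar z=z$ and the counter $\Pi=0$.
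\item \emph{Calibrate.} Let $P=P_{\bar z}^{\check r}$, with John ellipsoid $p+A\B$. Apply the first case that holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\ell_{\bar z}^r(p)<-2h$, set $z=p$ and go to 1.
\item If $\ell_{\bar z}^r(p)>2h$, add a cut at $p$ and repeat 2.
\item If $r_i(p+Av)+r_i(p-Av)-2r_i(p)>8Nh$ for some agent $i$ and some $v\in V$, announce one such $v$, add cuts at $p\pm Av$, and repeat 2.
\item Otherwise go to 3.
\end{enumerate}
\item \emph{Step.} Run Algorithm~\ref{alg:step}. If it reports ``stop'', output $z$. If it returns $x^+$, add $LD(x^+,z)-\Psi_z(x^+)$ to $\Pi$ and set $z=x^+$. Then repeat 3 if $\Pi\le W\delta$, and go to 1 otherwise.
\end{enumerate}
\end{algorithm}

\subsection{The Primal--Dual Step}
Let $\|v\|_A=\|A^{-1}v\|$. The \emph{Steiner point} of a nonempty compact convex set $S$ in this norm is
\[
\st(S)=\E\Big[\arg\max_{x\in S}\ip{\gamma}{A^{-1}x}\Big]\in S,\qquad\gamma\sim\mathcal N(0,I).
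\]
The maximizer is almost surely unique. This point takes the place of the smoothing reference in SDBPG.

\begin{algorithm}[H]
\caption{One step from the center $z$, given $P$, $p$, and $A$}\label{alg:step}
Choose $\xi_i\in\partial r_i(p)$. Set $y_i=\xi_i-\frac1N\sum_j\xi_j$ and $S=P$. Repeat the following.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item With $w=\st(S)$, agent $i$ computes the minimizer $x_i$ and the value $e_i$ of
\[
\min_{x\in X}\ \psi_i(x)-\ip{y_i}{x-w}+\tfrac\beta2\|x-w\|_A^2 .
\]
One exchange gives $\bar x=\avg x_i$ and $e=\avg e_i$.
\item \emph{Reference update.} If $e>-2\delta$, intersect $S$ with $\{u:\|u-\bar x\|_A^2\le\|u-w\|_A^2-W^2\}$, which is defined by an affine inequality. If $S$ becomes empty, report ``stop''.
\item \emph{Multiplier update.} If $e\le-2\delta$, replace $y_i$ by $y_i-\beta A^{-2}(x_i-\bar x)$. After the $J$th such update, let $\hat x_i$ be the mean of $x_i$ over these $J$ updates, and return
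\[
x^+=\frac{\hat x+\tau p}{1+\tau},\qquad\text{where }\hat x=\avg\hat x_i,\quad\tau=2\max_i\|\hat x_i-\hat x\|_A .
\]
\end{enumerate}
\end{algorithm}

\section{Assumptions and Their Verification}\label{sec:ass}
Both assumptions concern the problem data only.

\begin{assumption}[Objective]\label{ass:obj}
The set $X$ is closed and convex with nonempty interior. On an open convex set containing $X$, the kernel is convex and differentiable, each $f_i$ is differentiable, and each $r_i$ is convex and finite. The gap $\Delta=F(z^0)-\inf_XF$ is finite, and for some $L>0$,
\[
|f(x)-f(z)-\ip{\nabla f(z)}{x-z}|\le LD(x,z)\qquad(x,z\in X).
\]
\end{assumption}

\begin{assumption}[Kernel]\label{ass:ker}
The sets $\{x\in X:D(x,z)\le t\}$ are bounded. There are a metric $\varrho$ on $X$ and a constant $\kappa\ge1$ such that $\varrho(x,z)^2\le D(x,z)\le\kappa\varrho(x,z)^2$ for all $x,z\in X$.
\end{assumption}

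\begin{proposition}[Sufficient cases]\label{prop:ker}
Assumption~\ref{ass:ker} holds in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item $\mu I\preceq\nabla^2\phi\preceq L_\phi I$ on $X$ with $\mu>0$. Then $\kappa=L_\phi/\mu$.
\item $\phi(x)=\frac14\|x\|^4+\frac12\|x\|^2$ and $X=\R^d$. Then $\kappa$ is an absolute constant.
\end{enumerate}
\end{proposition}

Case (a) is the geometry of \cite{source}, with $X$ equal to the compact set used there. Case (b) is the phase-retrieval kernel, now without any localization.

\section{Main Theoretical Results}
We first relate the quantity certified by the method to the residual in \eqref{eq:source}, and then state the upper and lower bounds. Proofs are in the appendices.

\subsection{Residual Interpretation}
Define
\[
\mathcal E(z)=F(z)-\inf_{x\in X}\{F(x)+4LD(x,z)\},\qquad \mathcal G_c(z)=\|z-u_c(z)\|,
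\]
where $u_c(z)$ minimizes $F+cD(\cdot,z)$ over $X$. When all agents hold the same $z$, the residual $\mathcal G_r$ of \cite{source} equals $\mathcal G_c(z)$, with $c=c_0+\rho\bar d$ in their notation.

\begin{proposition}[Comparison of residuals]\label{prop:res}
In case (a) of Proposition~\ref{prop:ker}, let $f+L_-\phi$ be convex on $X$, let $c>\max\{L_-,0\}$, and put $m=\mu(c-L_-)$. Then
\[
\mathcal G_c(z)^2\le C_{\mathcal G}\,\mathcal E(z),\qquad C_{\mathcal G}=\max\{4/m,\ 32LL_\phi/m^2\}.
\]
\end{proposition}

\subsection{Composite Residual Bounds}
Let $\Gamma=\max\{F(x)-F(z^0):x\in X,\ LD(x,z^0)\le h\}$. This finite number depends only on the objective near the starting point.

\begin{theorem}[Defect-free complexity]\label{thm:main}
Let Assumptions~\ref{ass:obj} and~\ref{ass:ker} hold. For every $\delta>0$ and every choice of admissible gradients, Algorithm~\ref{alg:main} outputs a common point $z$ with $\mathcal E(z)\le4\delta$. It uses at most $1+2\Delta/\delta$ gradients per agent and at most
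\begin{equation}\label{eq:main}
C\left[\Big(1+\frac\Delta\delta\Big)\Big(\nu^2+\nu^{2/7}\hat d^{\,6/7}\Big)+d\ln\Big(1+\frac\Gamma h\Big)\right]
\end{equation}
exchanges, where $C$ is an absolute constant, $\nu=N\kappa^2$, and $\hat d=d\ln(2\kappa d)$.
\end{theorem}

\begin{corollary}[Unconditional $O(T^{-1})$ rate]\label{cor:rate}
Let Assumption~\ref{ass:obj} and the hypotheses of Proposition~\ref{prop:res} hold, with $X$ compact, and put $\Gamma_X=\max_XF-F(z^0)$. Then $\mathcal G_c(z)\le\epsilon$ is reached within
\[
O\left(R\Big(1+\frac{C_{\mathcal G}\Delta}{\epsilon^2}\Big)\Big(\nu^2+\nu^{2/7}\hat d^{\,6/7}\Big)+Rd\ln\Big(1+\frac{C_{\mathcal G}\Gamma_X}{\epsilon^2}\Big)\right)
\]
rounds. If the method is run successively with $\delta=1,\frac12,\frac14,\dots$, the latest output after $T$ rounds satisfies $\mathcal G_c(z)^2=O(T^{-1})$.
\end{corollary}

\begin{remark}[Extended-valued regularizers]
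The model of \cite{source} also allows $r_i$ to take the value $+\infty$. Corollary~\ref{cor:rate} extends to closed convex $r_i$ that are finite at $z^0$, provided the optimality condition of every $u=u_c(z)$ holds with subgradients $\xi_i\in\partial r_i(u)$ bounded in norm by one constant $G$. Indeed, the Moreau envelopes $r_i^\lambda$ are finite and satisfy
\[
r_i(u)+\ip{\xi_i}{x-u}-\lambda G^2/2\le r_i^\lambda(x)\le r_i(x).
\]
By $m$-strong convexity, replacing $r_i$ with $r_i^\lambda$ moves $u_c(z)$ by at most $G\sqrt{\lambda/m}$. For $\lambda\le1$, the new gap $\Delta$ stays bounded and $\Gamma_X=O(1/\lambda)$. It therefore suffices to take $\lambda$ of order $\epsilon^2$.
\end{remark}

\begin{remark}[What is counted]\label{rem:cost}
The bounds count rounds and transmitted real numbers, and we do not analyze rounding. Messages consist of function values, norms, gradients, subgradients, local minimizers, elements of $V$, and their sums. Local work is not counted. It includes John ellipsoids, Steiner points, and proximal problems with a full quadratic term. For a general $r_i$, test 2(c) requires exponentially many evaluations in $d$.
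\end{remark}

\subsection{Stochastic Residual Bounds}
\begin{corollary}[Persistent noise]\label{cor:stoch}
Let Assumptions~\ref{ass:obj} and~\ref{ass:ker} hold, with $\phi$ $\mu$-strongly convex on $X$. Suppose the agents draw independent unbiased gradient samples of variance at most $\sigma^2$. Let $K=1+2\Delta/\delta$ and $\alpha\in(0,\frac12)$. There is a gradient estimator for which, with probability at least $1-\alpha$, the conclusion of Theorem~\ref{thm:main} holds with $2L$ in place of $L$. On this event it uses $O(K\ln(K/\alpha))$ additional exchanges and
\[
O\Big(K\ln\frac K\alpha\,\Big(1+\frac{\sigma^2}{N\mu L\delta}\Big)\Big)
\]
samples per agent.
\end{corollary}

\subsection{A Lower Bound for SDBPG-Type Methods}
\begin{definition}[SDBPG-type method]
Let $\phi=\frac12\|\cdot\|^2$ and $\lambda_0>0$. A deterministic method is of \emph{SDBPG type} if, in each iteration, each agent evaluates $f_i$ and $\nabla f_i$ at one point of $X$, and computes one point
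\[
\arg\min_{x\in X}\{r_i(x)+\|x-v\|^2/(2\lambda)\}
\]
together with its $r_i$-value. The evaluation point, the center $v\in\R^d$, and the stepsize $\lambda\ge\lambda_0$ may depend on everything seen by any agent. Each iteration ends by naming a candidate in $X$.
\end{definition}

\begin{theorem}[Linear dependence on the dimension]\label{thm:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Let $L,\Delta,\epsilon,\lambda_0>0$ satisfy $M:=\Delta/(L\epsilon^2)\ge C_*$, and let $d\ge C_*\ln^2M$. For every SDBPG-type method there is an instance with $N=2$ and initial gap at most $\Delta$, satisfying Assumptions~\ref{ass:obj} and~\ref{ass:ker} with $\kappa=1$, on which every candidate $z$ of the first $c_*dM$ iterations has $\mathcal G_{4L}(z)>\epsilon$.
\end{theorem}

On these instances, with $\delta$ of order $L\epsilon^2$, the ratio $\Gamma/h$ is polynomially bounded in $d$, $M$, and $1/(L\lambda_0)$. Algorithm~\ref{alg:main} thus solves them in $\widetilde O(d^{6/7}M+d)$ rounds.

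\section{Conclusion}
Node-specific convex regularizers admit an $O(T^{-1})$ squared proximal residual without hypotheses on the trajectory. Reusing a learned ellipsoid makes the leading constant sublinear in the dimension, which SDBPG-type iterations cannot achieve. The upper bound concerns a new method and communication cost only. We do not know whether the exponent $6/7$ is optimal, or whether a sublinear bound is possible with polynomial local computation.

\begin{thebibliography}{99}
\bibitem{yxu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix

\section{Auxiliary Proofs for the Main Statements}
\begin{proof}[Proof of Proposition~\ref{prop:ker}]
Both kernels are strongly convex, so the sublevel sets are bounded. In (a), take $\varrho(x,z)=\sqrt{\mu/2}\,\|x-z\|$.

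In (b), put $a=(\|x\|-\|z\|)^2$, $b=2(\|x\|\|z\|-\ip xz)$, and $s=(\|x\|+\|z\|)^2$. The quartic part of $D(x,z)$ is $\frac14sa+\frac12\|z\|^2(a+b)$, while $\big\|\|x\|x-\|z\|z\big\|^2=sa+\|x\|\|z\|b$. If $\|x\|$ and $\|z\|$ are within a factor of two, both expressions are comparable to $s(a+b)$. Otherwise $b\le8a$, and both are comparable to $sa$. Hence we may take for $\varrho$ an absolute multiple of the distance between $(x,\|x\|x)$ and $(z,\|z\|z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
The function $F+cD(\cdot,z)$ is $m$-strongly convex with minimizer $u=u_c(z)$. For $x=z+s(u-z)$ with $s\in[0,1]$, this gives $F(x)\le F(z)-\frac{sm}2\|u-z\|^2$. Since $D(x,z)\le\frac12L_\phi s^2\|u-z\|^2$, we obtain
\[
\mathcal E(z)\ge\big(\tfrac{sm}2-2LL_\phi s^2\big)\|u-z\|^2 .
\]
Take $s=\min\{1,m/(8LL_\phi)\}$.
\end{proof}

We use John's theorem \cite{john} in the following form. If $\B$ is the John ellipsoid of a convex body $P$, then $P\subseteq d\B$, and there are at most $d(d+3)/2$ unit vectors $u_j$ and weights $c_j>0$ with
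\begin{equation}\label{eq:john}
\ip{u_j}x\le1\ \ (x\in P),\qquad\sum_jc_ju_j=0,\qquad\sum_jc_ju_ju_j^\top=I .
\end{equation}
In particular $\sum_jc_j=d$. Let $\ev(P)$ be the volume of the John ellipsoid. It is monotone under inclusion, translation invariant, and homogeneous of degree $d$.

\begin{lemma}[Shallow cuts]\label{lem:shallow}
Let $P$ have John ellipsoid $p+A\B$. If a convex body $P'\subseteq P$ does not contain $p+\frac34A\B$, then $\ev(P')\le e^{-1/300}\ev(P)$.
\end{lemma}

\begin{proof}
We may assume $p=0$ and $A=I$. Let $p'+(I+Q)\B$ be the John ellipsoid of $P'$, with $Q$ symmetric, and suppose $\ln\det(I+Q)>-1/300$. This ellipsoid lies in $P$, so $\ip{u_j}{p'}+\ip{u_j}{Qu_j}\le0$. For $\|v\|\le1$, multiply by $c_j(1+\ip{u_j}v)\ge0$ and sum. By \eqref{eq:john} and Cauchy--Schwarz,
\[
\ip v{p'}+\tr Q\le-\sum_jc_j\ip{u_j}v\ip{u_j}{Qu_j}\le\|v\|\,\|Q\|_F .
\]
Thus $\tr Q\le0$ and $\|p'\|\le\|Q\|_F-\tr Q$. Also $\tr Q\ge\ln\det(I+Q)>-1/300$.

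The eigenvalues $q_k$ of $Q$ therefore satisfy $\sum_k(q_k-\ln(1+q_k))\le1/300$. The function $q-\ln(1+q)$ is at least $q^2/3$ for $|q|\le\frac12$ and exceeds $0.09$ elsewhere, so $\|Q\|_F\le0.1$. Hence $P'$ contains the ball about $0$ of radius $1-\|Q\|_F-\|p'\|>\frac34$, a contradiction.
\end{proof}

\begin{lemma}[Motion of the reference]\label{lem:steiner}
Each run of Algorithm~\ref{alg:step} makes at most $1+10d\ln(2d)/W$ reference updates.
\end{lemma}

\begin{proof}
Use coordinates in which $p=0$ and $A=I$, and put $m_S(\gamma)=\max_{x\in S}\ip\gamma x$. For $x\in P$, \eqref{eq:john} gives
\[
\ip\gamma x=\sum_jc_j(1-\ip{u_j}x)\ip{-u_j}\gamma\le d\max_j\ip{-u_j}\gamma .
\]
There are at most $2d^2$ indices, so $\E m_P\le2d\sqrt{\ln(2d)}$. Moreover $\E m_S\ge0$ for nonempty $S$, and Gaussian integration by parts gives $\st(S)=\E[m_S(\gamma)\gamma]$.

Suppose an update turns $S$ into a nonempty set $S'$. Every point of $S'$, including $\st(S')$, is at distance at least $W$ from $\st(S)$. Let $v$ be the unit vector along $\st(S)-\st(S')$, and let $Z=m_S-m_{S'}$, so that $0\le Z\le2d\|\gamma\|$. Put $t=\sqrt{6\ln(2d)}$. Since $\E[\ip\gamma v-t]_+^2\le\frac12e^{-t^2/2}$, Cauchy--Schwarz yields
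\[
W\le\E[Z\ip\gamma v]\le t\,\E Z+\sqrt2\,d^{3/2}e^{-t^2/4}=t\,\E Z+\tfrac12 .
\]
As $W\ge1$, each such update lowers $\E m_S$ by at least $W/(2t)$. There are thus at most $4\sqrt6\,d\ln(2d)/W$ of them, and at most one further update empties $S$.
\end{proof}

\section{Proof of Deterministic Convergence}
We bound the drift within a window, analyze the two outcomes of a step, and then count the calibration passes. Rescale $\varrho$ so that $\varrho^2\le LD\le\kappa\varrho^2$. Admissibility of $g_z$ means that, for every $\rho$,
\begin{equation}\label{eq:lin}
\big|\ell_z^\rho(x)-\big(\rho(x)+f(x)-F(z)\big)\big|\le LD(x,z)+\delta/2\qquad(x\in X).
\end{equation}
Note that $h\ge5W\delta\ge5\delta$. Each $P_z^\rho$ is compact and convex and contains a neighborhood of $z$ in $X$, so it has a John ellipsoid. Throughout Algorithm~\ref{alg:step}, $\avg y_i=0$.

\begin{lemma}[Drift within a window]\label{lem:drift}
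Suppose a step returns $x^+$ with $\Psi_z(x^+)\le-\delta$, and let $\pi=LD(x^+,z)-\Psi_z(x^+)$. Then
\begin{equation}\label{eq:dec}
\max\{\delta/2,\ \pi/2,\ LD(x^+,z)\}\le F(z)-F(x^+)\le3\pi .
\end{equation}
If all earlier steps of the current window are of this kind, then at the start of a step
\begin{equation}\label{eq:drift}
\varrho(z,\bar z)\le\tfrac12W\sqrt\delta,\qquad0\le F(\bar z)-F(z)\le3W\delta,\qquad LD(q,z)\le\tfrac32\kappa h\ \ (q\in P).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lin}, the decrease of $F$ lies between $\pi-\delta/2$ and $\pi+2LD(x^+,z)+\delta/2$. Together with $\pi\ge\delta+LD(x^+,z)$, this gives \eqref{eq:dec}. The same lower bound on $\pi$ gives $\varrho(x^+,z)\le\pi/(2\sqrt\delta)$.

A step starts only while $\Pi\le W\delta$. Summing over the earlier steps gives the first two claims in \eqref{eq:drift}. For $q\in P$, we get $LD(q,z)\le\kappa(\sqrt h+\frac12W\sqrt\delta)^2\le\frac32\kappa h$.
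\end{proof}

The next lemma converts approximate consensus into descent at a common point.

\begin{lemma}[Multiplier updates give descent]\label{lem:descent}
Every point returned by Algorithm~\ref{alg:step} satisfies $\Psi_z(x^+)\le-\delta$.
\end{lemma}

\begin{proof}
By induction over the steps, we may assume \eqref{eq:drift}.

\emph{Consequence of calibration.} Calibration ended in case (d). The second difference $r_i(p+v)+r_i(p-v)-2r_i(p)$ is convex in $v$, vanishes at $0$, and is at most $8Nh$ on $A\operatorname{conv}V\supseteq\frac12A\B$. Since $r_i(p-v)\ge r_i(p)-\ip{\xi_i}v$,
\begin{equation}\label{eq:flat}
r_i(p+v)\le r_i(p)+\ip{\xi_i}v+16Nh\|v\|_A\qquad(\|v\|_A\le\tfrac12).
\end{equation}
Also $\ell^r_{\bar z}(p)\le2h$, so $F(p)\le F(\bar z)+3h+\delta/2$. With \eqref{eq:lin} and \eqref{eq:drift}, this gives
\begin{equation}\label{eq:pval}
\ell_z^r(p)+3\kappa h+\delta\le3h+3W\delta+2\delta+\tfrac92\kappa h\le\tfrac{17}2\kappa h .
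\end{equation}

\emph{Telescoping.} Index the multiplier updates by $j=1,\dots,J$. Put $b_i^j=x_i^j-\bar x^j$ and $s_i^j=\sum_{k\le j}b_i^k$. The multiplier used in update $j$ is the initial one minus $\beta A^{-2}s_i^{j-1}$. We have $\avg y_i=0$, $\avg b_i^j=0$, and $\avg\|x_i^j-w\|_A^2\ge\avg\|b_i^j\|_A^2$ for any reference $w$. Hence the test $e\le-2\delta$ implies
\[
\avg\Big[\psi_i(x_i^j)-\ip{\xi_i}{b_i^j}+\tfrac\beta2\big(\|s_i^j\|_A^2-\|s_i^{j-1}\|_A^2\big)\Big]\le-2\delta .
\]
Let $\hat b_i=\hat x_i-\hat x=s_i^J/J$ and $\eta=(\avg\|\hat b_i\|_A^2)^{1/2}$. Averaging over $j$ and using convexity of $\psi_i$,
\begin{equation}\label{eq:erg}
\avg\big[\psi_i(\hat x_i)-\ip{\xi_i}{\hat b_i}\big]\le-2\delta-\tfrac12\beta J\eta^2 .
\end{equation}

\emph{Passing to a common point.} If $\tau=0$, then \eqref{eq:erg} proves the claim. Otherwise set $q_i=p-\hat b_i/\tau$. Then $\|q_i-p\|_A\le\frac12$, so $q_i\in P$. Moreover $\avg q_i=p$, and $(1+\tau)x^+=\hat x_i+\tau q_i$ for every $i$. By \eqref{eq:flat} and \eqref{eq:drift},
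\[
\tau\avg\psi_i(q_i)\le\tau\big(\ell_z^r(p)+3\kappa h\big)-\avg\ip{\xi_i}{\hat b_i}+16Nh\eta .
\]
Convexity gives $(1+\tau)\psi_i(x^+)\le\psi_i(\hat x_i)+\tau\psi_i(q_i)$. Combining these with \eqref{eq:pval}, \eqref{eq:erg}, and $\tau\le2\sqrt N\eta$, we find
\[
(1+\tau)\big(\Psi_z(x^+)+\delta\big)\le-\delta-\tfrac12\beta J\eta^2+33N\kappa h\eta\le-\delta+\frac{(33N\kappa h)^2}{2\beta J}.
\]
By \eqref{eq:param}, the last fraction equals $\delta(82.5\,\nu W^3)^2/J\le\delta$.
\end{proof}

\begin{lemma}[An empty set certifies stationarity]\label{lem:cert}
If Algorithm~\ref{alg:step} reports ``stop'', then $\mathcal E(z)\le4\delta$.
\end{lemma}

\begin{proof}
Each local objective is $\beta$-strongly convex in $\|\cdot\|_A$. Averaging the resulting inequalities gives, for all $u\in X$,
\[
\Psi_z(u)+\tfrac\beta2\|u-w\|_A^2\ge e+\tfrac\beta2\avg\|u-x_i\|_A^2\ge e+\tfrac\beta2\|u-\bar x\|_A^2 .
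\]
Since $2\delta/\beta=W^2$, a point with $\Psi_z(u)\le-3\delta$ survives every reference update. As $S$ became empty, $P$ contains no such point.

Suppose that $\Psi_z(x)+LD(x,z)\le-3\delta$ for some $x\in X$. Put $s=\min\{1,3\delta/(LD(x,z))\}$ and $u=z+s(x-z)$. Convexity and $\Psi_z(z)=0$ give $LD(u,z)\le3\delta$ and $\Psi_z(u)\le-3\delta$. By \eqref{eq:lin} and \eqref{eq:drift},
\[
F(u)\le F(z)\le F(\bar z),\qquad LD(u,\bar z)\le\kappa(\sqrt3+W/2)^2\delta\le h .
\]
Then $\ell_{\bar z}^{\check r}(u)\le h+\delta/2\le2h$, so $u\in P$, a contradiction. Therefore, for every $x\in X$,
\[
F(x)+4LD(x,z)-F(z)\ge\Psi_z(x)+LD(x,z)-\delta/2\ge-4\delta .\qedhere
\]
\end{proof}

It remains to show that old cuts stay useful when the anchor moves.

\begin{lemma}[Change of anchor]\label{lem:transport}
Let $\bar z,\bar z'$ be consecutive anchors, $\Theta=F(\bar z)-F(\bar z')$, and $\theta=4\kappa(1+\Theta/h)$. Then $\Theta\ge W\delta/2$, and for every finite convex $\rho\le r$,
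\[
\theta^{-d}\ev(P_{\bar z}^\rho)\le\ev(P_{\bar z'}^\rho)\le\theta^d\ev(P_{\bar z}^\rho).
\]
\end{lemma}

\begin{proof}
If the window ends in case 2(a), then $\Theta\ge h-\delta/2$ and $\varrho(\bar z,\bar z')^2\le h$. Otherwise $\Pi>W\delta$, so $\Theta\ge W\delta/2$ by \eqref{eq:dec}. Applying \eqref{eq:drift} and \eqref{eq:dec} to the last step then gives $\varrho(\bar z,\bar z')\le\frac12W\sqrt\delta+\sqrt\Theta$. In both cases $\Theta\ge W\delta/2$ and $\varrho(\bar z,\bar z')^2\le h+2\Theta$.

Let $a,b$ be the two anchors in either order, and let $x\in P_a^\rho$. The triangle inequality gives $LD(x,b)\le4\kappa(h+\Theta)=\theta h$. Using \eqref{eq:lin} at $a$ and at $b$,
\[
\ell_b^\rho(x)\le3h+\delta+\Theta+\theta h\le2\theta h .
\]
Both $D(\cdot,b)$ and $\ell_b^\rho$ are convex and nonpositive at $b$. Hence $b+(x-b)/\theta\in P_b^\rho$. So $P_b^\rho$ contains a translate of $\theta^{-1}P_a^\rho$, which proves both inequalities.
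\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider any finite part of the run. Every change of center lowers $F$ by at least $\delta/2$. Hence there are at most $1+2\Delta/\delta$ centers, and at most that many gradients, windows, and steps. By Lemma~\ref{lem:transport}, there are at most $2\Delta/(W\delta)$ changes of anchor, and the product $\Lambda$ of their factors $\theta$ satisfies
\[
\ln\Lambda\le\frac{2\Delta}{W\delta}\ln(4\kappa)+\frac\Delta h .
\]

Let $n$ be the number of passes through cases 2(b) and 2(c). In case (c) we have $\ell_{\bar z}^r(p)\ge-2h$, and all second differences are nonnegative. Thus $\ell_{\bar z}^r(p+Av)+\ell_{\bar z}^r(p-Av)>4h$. In either case, the new cuts remove from $P$ a point of $p+\frac34A\B$, so Lemma~\ref{lem:shallow} applies.

Let $B_0=\{x\in X:LD(x,z^0)\le h\}$. On $B_0$, \eqref{eq:lin} gives $\ell_{z^0}^r\le2h(1+\Gamma/h)$. So $P_{z^0}^r$ contains a translate of $(1+\Gamma/h)^{-1}B_0$. Apply Lemma~\ref{lem:transport} to $r$ for a lower bound, and to the model at each change of anchor for an upper bound. For the current anchor and model,
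\[
\Lambda^{-d}(1+\Gamma/h)^{-d}\ev(B_0)\le\ev(P_{\bar z}^r)\le\ev(P_{\bar z}^{\check r})\le e^{-n/300}\Lambda^d\ev(B_0).
\]
Consequently
\[
n\le300d\big(2\ln\Lambda+\ln(1+\Gamma/h)\big)=O\Big(\frac{\hat d\Delta}{W\delta}+d\ln(1+\Gamma/h)\Big).
\]

Each calibration pass takes $O(1)$ exchanges, and each window has at most one pass through (a) or (d). By Lemma~\ref{lem:steiner}, each step takes $O(J+\hat d/W)$ exchanges. By \eqref{eq:param},
\[
J=O(\nu^2+\nu^{2/7}\hat d^{\,6/7}),\qquad\hat d/W\le\nu^{2/7}\hat d^{\,6/7}.
\]
Thus every finite part of the run obeys \eqref{eq:main}. The method must stop, and Lemma~\ref{lem:cert} applies to its output.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\delta=\epsilon^2/(4C_{\mathcal G})$ and use Proposition~\ref{prop:res}, $\Gamma\le\Gamma_X$, and $h\ge5\delta$. Since $\ln(1+\Gamma/h)\le\Gamma_X/\delta$, the runs with $\delta=1,\dots,2^{-j}$ take $O(2^j)$ rounds in total. The last run completed within $T$ rounds therefore has $\delta=O(1/T)$.
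\end{proof}

\section{Proof of Stochastic Convergence}
\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
Put $t=\sqrt{\mu L\delta}$. If $\|g-\nabla f(z)\|\le t$, Young's inequality gives $|\ip{g-\nabla f(z)}{x-z}|\le\delta/2+LD(x,z)$. Such a $g$ is admissible for the constant $2L$.

We use the median-of-means selection of \cite{ny}. At the $k$th center, form $m_k=\lceil8\ln(2k^2/\alpha)\rceil$ independent network averages, each from $1+\lceil36\sigma^2/(Nt^2)\rceil$ samples per agent. By Chebyshev's inequality, each is within $t/3$ of $\nabla f(z)$ with conditional probability at least $\frac34$. By Hoeffding's inequality, more than half are this close, except with probability at most $e^{-m_k/8}\le\alpha/(2k^2)$.

In that case, some average is within $2t/3$ of more than half of the averages, and any such average is within $t$ of $\nabla f(z)$. Use it as $g_z$. A union bound over $k$ shows that all gradients are admissible with probability at least $1-\alpha$. On this event Theorem~\ref{thm:main} applies, and there are at most $K$ centers.
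\end{proof}

\section{Proof of the Lower Bound}
The instance consists of $2^l$ tasks that must be solved in order. Each task hides a sign vector in the multiplier, and a proximal query uncovers one sign. A binary tree lets the tasks share coordinates. Notation in this appendix is local, and $C$ denotes absolute constants.

\paragraph{Variables.}
Let $l\ge1$, $k=\lceil\log_2(5d2^l)\rceil+1$, and $n=d-(2l+3)k$. If $d\ge Cl^2$, then $n\ge d/2$. A point is a pair $(x,\zeta)$ with $\zeta\in\R^n$. The vector $x$ consists of a block $s\in\R^k$ and blocks $a_{j,b}\in\R^k$ for $0\le j\le l$ and $b\in\{0,1\}$. With $\rho_j=2^{3j/4}$, the set $X$ is given by $\|s\|\le8$ and $\|a_{j,b}\|\le6\rho_j$. The starting point is $0$.

Take a complete binary tree of height $l$, with leaves at height $0$. A node $\alpha$ of height $j$ uses the block $u_\alpha=a_{j,b}$, where $b=1$ for right children and $b=0$ otherwise. It has a \emph{key} $q_\alpha$ with $\|q_\alpha\|\le6\rho_j$. Put
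\[
t_\alpha=\|u_\alpha-q_\alpha\|/\rho_j,\qquad Z_\alpha=\rho_jt_\alpha^2,
\]
so that $Z_\alpha\le144\rho_j$ on $X$. Each leaf also has a \emph{site} $s_\alpha$ with $\|s_\alpha\|\le8$, and different sites are more than $4$ apart. Finally, each leaf has its own ordering $j_1,\dots,j_n$ of $\{1,\dots,n\}$ and signs $\sigma_1,\dots,\sigma_n$. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

\paragraph{Regularizers.}
Let $\eta=1/(4n)$ and $Y=[-1,1]^n$, and define
\[
b_\alpha(y)=2\min_{1\le m\le n}\{\sigma_my_{j_m}+(m-1)\eta\}-1,
\]
\[
\Phi(x,y)=\sum_{\text{leaves }\alpha}\chi(\|s-s_\alpha\|)\big(Z_\alpha[b_\alpha(y)]_+-144[-b_\alpha(y)]_+\big).
\]
The summands have disjoint supports in $s$. For feasible $x$, the function $\Phi(x,\cdot)$ is concave and $288$-Lipschitz. For $y\in Y$, the Hessian of $\Phi(\cdot,y)$ is bounded by an absolute constant $2C_1$ on the unit neighborhood of $X$. Since $\max_Yb_\alpha=1$,
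\[
\Phi_*(x):=\max_{y\in Y}\Phi(x,y)=\sum_{\text{leaves }\alpha}\chi(\|s-s_\alpha\|)Z_\alpha ,
\]
and $\|\nabla\Phi_*\|\le C_2$ on $X$ for an absolute $C_2$. Choose $\varkappa\in(0,1]$ with $144\varkappa^2/\lambda_0\le\eta/4$, as large as possible, and set
\[
r_1=2\max_{y\in Y}\{\Phi(x,y)+\ip y\zeta/\varkappa\}+2C_1\|x\|^2,\qquad r_2=4\|\zeta\|_1/\varkappa .
\]
Both are convex and finite near $X$.

\paragraph{Smooth part.}
Let $K_0=C_2+1$. Fix a smooth nondecreasing $\omega$ that vanishes near $0$, is constant on $[3,\infty)$, and has $\omega'\ge K_0$ on $[1,2]$. For a leaf, let $U_\alpha=K_0\|s-s_\alpha\|^2$. For a node $\alpha$ of height $j$ and a function $G\ge0$, write
\[
\mathsf T_\alpha(G)=(1-\chi(t_\alpha))(U_\alpha+\bar G)+\chi(t_\alpha)G+\rho_j\omega(t_\alpha),
\]
where $\bar G$ is the supremum of $G$ over $X$ and over all choices of keys and sites. For a node with left child $\alpha0$ and right child $\alpha1$, let $U_\alpha=\mathsf T_{\alpha0}(\mathsf T_{\alpha1}(Z_\alpha))$. Then $U_\alpha\ge0$ depends only on $u_\alpha$, $s$, and blocks of smaller height. It does not increase when $u_\alpha$ moves toward $q_\alpha$.

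Let $S_j,S_j',S_j''$ be uniform bounds on the value, gradient, and Hessian of $U_\alpha$ at height $j$. By the product rule, we can take
\[
S_j=2S_{j-1}+C\rho_j,\qquad S_j'=S_{j-1}'+C\Big(1+\frac{S_j}{\rho_j}\Big),\qquad S_j''=S_{j-1}''+C\Big(\frac{1+S_j'}{\rho_j}+\frac{S_j}{\rho_j^2}\Big).
\]
Hence $S_j=O(2^j)$, $S_j'=O(2^{j/4})$, and $S_j''=O(1)$. Let $U=U_{\rm root}$ and $f_1=f_2=U-C_1\|x\|^2$. This function is $L_0$-smooth on $X$ for an absolute $L_0\ge1$. Furthermore,
\begin{equation}\label{eq:range}
0\le U+\Phi_*+\|\zeta\|_1/\varkappa\le F\le C2^l+3\|\zeta\|_1/\varkappa .
\end{equation}

\begin{lemma}[No early stationary point]\label{lem:slope}
At every point of $X$ with $t_{\rm root}>2$, there is a feasible direction $v\ne0$ along which the directional derivative of $F$ is at most $-\|v\|$.
\end{lemma}

\begin{proof}
If $\zeta\ne0$, take $v=(0,-\zeta)$. The derivative is then at most $-\|\zeta\|_1/\varkappa\le-\|v\|$. Now let $\zeta=0$, so that $F=U+\Phi_*$. To \emph{move} a block means to take $v=q_\alpha-u_\alpha$, or $v=s_\alpha-s$, in that block and zero elsewhere.

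We walk down from the root, keeping the following invariant at the current node $\alpha$. We have $t_\alpha>2$. Locally, $U-U_\alpha$ depends only on blocks $a_{j,b}$ of height at least that of $\alpha$, and it does not increase when $u_\alpha$ is moved.

Let $\alpha$ be internal. If $t_{\alpha0}<1$ and $t_{\alpha1}<1$, move $u_\alpha$. The term $Z_\alpha$ then gives a derivative of at most $-4\|v\|$, and $\Phi_*$ is unaffected. Otherwise, let $\alpha'$ be the first child with $t_{\alpha'}\ge1$. If $t_{\alpha'}>2$, the invariant holds at $\alpha'$ and we descend. If $t_{\alpha'}\in[1,2]$, move $u_{\alpha'}$. In $\mathsf T_{\alpha'}(G)$, the function $G$ does not involve this block, $U_{\alpha'}$ does not increase, and weight shifts toward $G\le U_{\alpha'}+\bar G$. The term with $\omega$ contributes at most $-K_0\|v\|$, and $\Phi_*$ contributes at most $C_2\|v\|$.

At a leaf with $\|s-s_\alpha\|\ge1$, move $s$. The derivative is at most $(C_2-2K_0)\|v\|$. If $\|s-s_\alpha\|<1$, then $\Phi_*=Z_\alpha$ locally, and moving $u_\alpha$ gives at most $-4\|v\|$.
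\end{proof}

\begin{lemma}[Resisting oracle]\label{lem:resist}
For every SDBPG-type method, the hidden data can be chosen so that $t_{\rm root}>3$ at all candidates of the first $2^ln$ iterations.
\end{lemma}

\begin{proof}
Assign a phase of $n$ iterations to each leaf, from left to right. In each iteration, record the two gradient query points, the proximal point of agent 1, and the candidate. The function $r_2$ contains no hidden data.

At the start of phase $\alpha$, choose $s_\alpha$ at distance more than $4$ from all earlier sites and from the $s$-blocks of all recorded points. At the end of the phase, choose the key of every node $\alpha'$ whose last leaf is $\alpha$, so that $t_{\alpha'}>3$ at all recorded points. Each choice must avoid fewer than $2^k$ balls of half the available radius in $\R^k$, so it is possible by volume.

\emph{Gradient queries.} Near a point recorded in phase $\alpha$, the function $U$ depends only on data fixed by the start of that phase, including $s_\alpha$. This is clear for $U_\alpha$, and we follow the path up to the root. Every node on this path has $t>3$ at the point. If the path enters $\alpha'$ from its left child, then $U_{\alpha'}=U_{\alpha'0}+\text{const}$ locally. If it enters from the right child, then $U_{\alpha'}=\mathsf T_{\alpha'0}(U_{\alpha'1}+\text{const})$ locally, and the left subtree is already fixed.

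\emph{Proximal queries.} Consider agent 1's query in iteration $m$ of phase $\alpha$, with center $(v_x,v_\zeta)$ and stepsize $\lambda$. Its answer is the primal part of a saddle point $(x^*,\zeta^*,y^*)$ on $X\times Y$ of the convex--concave function
\[
\Phi(x,y)+\ip y\zeta/\varkappa+C_1\|x\|^2+\big(\|x-v_x\|^2+\|\zeta-v_\zeta\|^2\big)/(4\lambda).
\]
Optimality in $\zeta$ gives $\zeta^*=v_\zeta-2\lambda y^*/\varkappa$. Optimality in $y$ then shows that $y^*$ is the projection onto $Y$ of $(\varkappa v_\zeta+\varkappa^2g)/(2\lambda)$, where $g$ is a supergradient of $\Phi(x^*,\cdot)$. Let $\bar y$ be the projection of $\varkappa v_\zeta/(2\lambda)$. Whatever the hidden data, $\|y^*-\bar y\|\le144\varkappa^2/\lambda_0\le\eta/4$.

Choose for $j_m$ an unused index maximizing $|\bar y_j|$, and choose $\sigma_m$ with $\sigma_m\bar y_{j_m}=-|\bar y_{j_m}|$. For $\|y-\bar y\|_\infty<\eta/2$, the $m$th term in $b_\alpha(y)$ is strictly smaller than every later term, and $b_\alpha(y)<0$. On this set, the summand of $\alpha$ in $\Phi$ therefore involves neither the later indices and signs nor $q_\alpha$.

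Answer the query using an arbitrary completion of the data of $\alpha$, with the later leaves omitted. The later sites will be more than $4$ away from the $s$-block of $x^*$. So the final $\Phi$ agrees with this provisional one near $(x^*,y^*)$. A local saddle point of a convex--concave function is global, so the answer and its value remain correct.

All answers are thus consistent with the final instance, and the root key is chosen after the last candidate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z$ be a candidate from Lemma~\ref{lem:resist}, and let $u=u_{4L_0}(z)$. Either $\|u-z\|\ge1$, or $t_{\rm root}>2$ at $u$. In the second case, Lemma~\ref{lem:slope} and the optimality of $u$ give $0\le-\|v\|+4L_0\ip{u-z}v$. In both cases $\|u-z\|\ge1/(4L_0)$.

Now put $a=8L_0\epsilon$. Replace $X$ by $aX$, and replace each function $g$ among $f_i,r_i$ by $(L/L_0)a^2g(\cdot/a)$. The smoothness constant becomes $L$, and the residual is at least $2\epsilon$. Stepsizes at least $\lambda_0$ correspond to stepsizes at least $\lambda_0L/L_0$ before scaling, and we use this value when choosing $\varkappa$.

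By \eqref{eq:range}, the initial gap is at most $CL\epsilon^22^l$. Take the largest $l$ for which this is at most $\Delta$. Then $2^l$ is of order $M$, and the hypotheses give $l\ge1$ and $d\ge Cl^2$. Hence $2^ln\ge c_*dM$. The bound on $\Gamma/h$ stated after the theorem also follows from \eqref{eq:range}.
\end{proof}

\end{document}
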